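\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\dlen}{d_{\mathrm{len}}}
\newcommand{\FMtr}{\mathrm{FM}_{\mathrm{tr}}}
\newcommand{\FMlen}{\mathrm{FM}_{\mathrm{len}}}
\newcommand{\vz}{\mathsf{0}}
\newcommand{\vo}{\mathsf{1}}

\title[Tropical Fr\'echet Means of Two Trees]{Tropical Fr\'echet Means of Two Trees:\\ universality and the hardness of geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

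\begin{document}

\begin{abstract}
In the tropical projective torus, the Fr\'echet means of a finite sample form a polytrope. We ask what remains of this when the mean must be a phylogenetic tree, not necessarily equidistant. We prove that every nonempty finite simplicial complex is homotopy equivalent to the set of Fr\'echet means of two trees with sufficiently many leaves. This holds both for the tropical metric and for the geodesic metric that it induces on tree space. For the tropical metric, the complex persists as a homotopy retract on an open set of pairs of trees. We also show that the geodesic distance is at most twice the tropical distance, and that it is NP-hard to approximate within any factor smaller than $37/36$ when the number of leaves is part of the input.
\end{abstract}

\maketitle

\section{Introduction}

A Fr\'echet mean of a sample minimizes the sum of squared distances to the sample points. Ferry, Lin, Am\'endola, Monod and Yoshida \cite{FLAMY} studied this problem in the tropical projective torus. They showed that the means form a polytrope, so in particular a convex set, and gave exact methods to compute it. For two points, the means are the midpoints of geodesics.

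A principal motivation for this theory is phylogenetics, where the data are trees and the mean should be a tree as well. Trees with $N$ labelled leaves form the tropical Grassmannian $\T_N$ inside the torus \cite{SS}. Monod, Lin, Yoshida and Kang \cite{MLYK} equipped $\T_N$ with the tropical metric $\dtr$ and proposed the resulting \emph{palm tree space} as a computationally efficient setting for statistics. Measuring the lengths of paths that stay in $\T_N$ gives a second natural metric, the geodesic metric $\dlen$. We write $\FMtr(p,q)$ and $\FMlen(p,q)$ for the sets of Fr\'echet means in $\T_N$ of two trees $p,q$ under these metrics.

We answer two basic questions about tree space: what shape a set of means can have, and whether geodesics can be computed efficiently. Our first result says that there is no homotopical restriction on the shape at all.

\begin{theorem}\label{thm:A}
Let $K$ be a nonempty finite simplicial complex. One can compute from $K$ a number $N$ and two trees $p,q\in\T_N$ with the following properties.
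\begin{enumerate}[(i)]
\item Both $\FMtr(p,q)$ and $\FMlen(p,q)$ are homotopy equivalent to $K$.
\item For all $(p',q')$ in some nonempty open subset of $\T_N\times\T_N$, the complex $K$ is a homotopy retract of $\FMtr(p',q')$.
\end{enumerate}
If $K$ is a flag complex with $n$ vertices, then $N=O(n^2)$.
\end{theorem}

Here $K$ is a \emph{homotopy retract} of $X$ if there are maps $K\to X\to K$ whose composition is homotopic to the identity. By (ii), this happens with positive probability for a random pair of trees whose law has full support.

Our second result places the approximability of the geodesic distance between two constants.

\begin{theorem}\label{thm:B}
\begin{enumerate}[(i)]
\item For every $N$ and all $p,q\in\T_N$, we have $\dtr(p,q)\le\dlen(p,q)\le2\,\dtr(p,q)$.
\item When $N$ is part of the input, it is NP-hard to distinguish pairs with $\dlen(p,q)=\dtr(p,q)$ from pairs with $\dlen(p,q)\ge\frac{37}{36}\dtr(p,q)$. This remains true for trees with bounded integer coordinates.
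\end{enumerate}
\end{theorem}

Theorems \ref{thm:A} and \ref{thm:B}(ii) come from one construction. It encodes a system of conditions ``$c_\alpha=c_\beta$ or $c_\alpha=c_{\beta'}$'' in a pair of trees, so that the midpoints of the pair have the homotopy type of the solution set. Unlike a general sandwich problem, two trees do not allow constraints to be imposed one coordinate at a time. For $\dlen$, the encoding must also be compatible with the four-point condition along an entire shortest path.

Section 2 introduces the two metrics and proves Theorem \ref{thm:B}(i). Section 3 gives the construction. Section 4 determines its midpoints, and Section 5 treats its geodesics. Section 6 studies approximate midpoints and completes the proofs. Section 7 discusses open questions.

\subsection{Related Work}

In the tree space of Billera, Holmes and Vogtmann \cite{BHV}, two trees have a unique mean, and Owen and Provan \cite{OP} compute their geodesic in polynomial time. Our theorems show that both features are lost in palm tree space, the second unless $\mathrm{P}=\mathrm{NP}$.

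Equidistant trees behave well tropically. They form a tropically convex set, so tropical line segments are geodesics among them \cite{LSTY}. Yoshida \cite[Problem 24]{Yo} asked whether the means of equidistant trees are equidistant trees, and Com\u{a}neci \cite[Theorem 20]{Co} proved that at least one mean lies in the tropical convex hull of the sample. The equidistant means therefore form a nonempty tropically convex set, which is contractible \cite{DS}. In our construction one of the two trees is equidistant and the other is not. Talbut, McCormack and Monod \cite{TMM} study the dimension and uniqueness of unconstrained means for polytope norms, where the set of means is always convex.

The closest earlier work concerns fitting a tree to an arbitrary dissimilarity map. Farach, Kannan and Warnow \cite{FKW} and Agarwala et al.\ \cite{ABFPT} proved hardness results for such problems. We use two tools familiar from those papers: the decomposition of a tree into heights and an ultrametric, and the solution of ultrametric sandwich problems by bottleneck paths. Bernstein and Long \cite{BL} studied the dimension of the set of $\ell^\infty$-closest trees and the tree shapes occurring in it.

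The proof of Theorem \ref{thm:B}(i) is inspired by folding paths in Outer space, whose symmetrized Lipschitz metric also fails to be geodesic \cite{FM}. Theorem \ref{thm:A} is a universality theorem in the spirit of Mn\"ev \cite{Mn}. For the related link between hard constraint problems and the topology of their solution sets, see Schnider and Weber \cite{SW}.

\section{Tropical Tree Space}

In this section we fix notation, recall a convenient way to write down trees, and compare the two metrics.

\subsection{Two Metrics and Their Means}

Consider real vectors $x$ with one coordinate $x(i,j)$ for each pair of distinct leaves, modulo constant vectors. The tropical metric is
\[
\dtr(x,x')=\max(x-x')-\min(x-x').
\]
Tree space $\T_N$ consists of the classes for which the maximum of
\[
x(i,j)+x(l,m),\qquad x(i,l)+x(j,m),\qquad x(i,m)+x(j,l)
\]
is attained at least twice for any four distinct leaves. After adding a large constant, these are exactly the vectors of distances between the leaves of a tree with positive edge lengths \cite{Bu,SS}.

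Let $\dlen(p,q)$ be the infimum of the $\dtr$-lengths of paths from $p$ to $q$ in $\T_N$. Since $\T_N$ is a closed fan, the infimum is finite, and it is attained by the Arzel\`a--Ascoli theorem. The sets $\FMtr(p,q)$ and $\FMlen(p,q)$ consist of the minimizers over $x\in\T_N$ of $d(x,p)^2+d(x,q)^2$, for $d=\dtr$ and $d=\dlen$ respectively.

In any metric space, this sum is at least $d(p,q)^2/2$, with equality exactly at the \emph{midpoints}, where $d(x,p)=d(x,q)=d(p,q)/2$. So the means are the midpoints whenever a midpoint exists. For $\dlen$ this is always the case. For $\dtr$ it is the case exactly when the Fr\'echet mean polytrope of $\{p,q\}$ meets $\T_N$.

\begin{example}\label{ex:four}
In the coordinates $(12,13,14,23,24,34)$, let
\[
p=(3,3,2,2,3,3),\qquad q=(4,2,3,3,2,2).
\]
These are trees of shapes $14|23$ and $13|24$. All entries of $q-p$ are $\pm1$, so $\dtr(p,q)=2$ and the polytrope is the single point $(p+q)/2$. Its three sums are $6,5,5$, so it is not a tree.

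Any path from $p$ to $q$ in $\T_4$ contains a point $x$ whose three sums are equal. For $e=x-p$, the sum $e(1,4)+e(2,3)$ exceeds $e(1,2)+e(3,4)$ by $2$, which gives $\dtr(p,x)\ge1+|e(1,2)-e(3,4)|/2$. In the same way, $e'=q-x$ gives $\dtr(x,q)\ge1+|e'(1,2)-e'(3,4)|/2$. The two quantities inside the absolute values add up to $2$. Hence $\dlen(p,q)\ge3=\frac32\dtr(p,q)$.
\end{example}

\subsection{Heights and Similarities}

A \emph{similarity} is a function $g$ on pairs of leaves with $g(i,j)\ge\min\{g(i,l),g(l,j)\}$ for all distinct $i,j,l$. Equivalently, $-g$ is an ultrametric up to a constant. Similarities are preserved by adding constants and by taking pointwise minima. For any similarity $g$ and any \emph{heights} $h\in\R^N$, the vector
\begin{equation}\label{eq:hg}
x(i,j)=h_i+h_j-g(i,j)
\end{equation}
lies in $\T_N$. Conversely, if $x$ is the metric of a tree and $h_i$ is the distance from leaf $i$ to a fixed point of that tree, then \eqref{eq:hg} defines a similarity $g$.

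Let $W$ be a connected multigraph on a set of leaves, with real edge weights. Its \emph{closure} $W^*(i,j)$ is the maximum, over paths from $i$ to $j$, of the least weight on the path. It is the smallest similarity that dominates all the weights. Thus there is a similarity between two functions $L$ and $U$ if and only if $L^*\le U$.

Suppose the weights are continuous piecewise linear functions of a time $\tau$. Then, apart from finitely many times, $W^*(i,j)$ agrees near $\tau$ with the weight of a single edge. We use this repeatedly to find the slope of a closure.

\subsection{Comparing the Two Metrics}

\begin{proof}[Proof of Theorem \ref{thm:B}(i)]
The first inequality is clear. For the second, let $\dtr(p,q)=2D$. Choose representatives with $0\le p-q\le2D$ that are the metrics of trees $T_p$ and $T_q$. Metric trees are injective metric spaces \cite{Dr}, so the identity on the leaves extends to a $1$-Lipschitz map $f\colon T_p\to T_q$. For $o\in T_p$ put
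\[
\chi_i(o)=d_{T_p}(o,i)-d_{T_q}(f(o),i)\ge0 .
\]
This function vanishes at $i$ and does not decrease as $o$ moves away from $i$. Hence $\{o:\chi_i(o)\le D\}$ is a closed subtree. On the path from $i$ to $j$ we have $\chi_i+\chi_j\le p(i,j)-q(i,j)\le2D$, so by continuity any two of these subtrees meet. By the Helly property of subtrees, they have a common point $o$.

Write $p$ and $q$ in the form \eqref{eq:hg} with base points $o$ and $f(o)$, obtaining $(h^p,g^p)$ and $(h^q,g^q)$. Then $\chi=h^p-h^q$ has entries in $[0,D]$. We join $p$ to $q$ in two stages.

For $0\le\tau\le D$, let $m_i=\min\{\tau,\chi_i\}$ and $W_\tau(i,j)=g^p(i,j)-m_i-m_j$. Take the tree with heights $h^p-m$ and similarity $W_\tau^*$. If a leaf $l$ has $m_l=\tau$, then $m_l\ge m_i,m_j$, and so
\[
W_\tau(i,j)\ge\min\{W_\tau(i,l),W_\tau(l,j)\}.
\]
Such leaves can therefore be removed from the interior of any path. It follows that the slope of $W^*_\tau(i,j)$ lies in $[-\dot m_i-\dot m_j,0]$. Every coordinate of the tree then has slope in $[-2,0]$, and this stage has length at most $2D$.

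Now the heights are $h^q$, and $W_D=g^q-(p-q)$. Thus $g^q-2D\le W_D^*\le g^q$. In the second stage we keep the heights and use the similarity $\min\{W_D^*+\tau,g^q\}$ for $0\le\tau\le2D$. Its slopes are $0$ or $1$, so this stage also has length at most $2D$.
\end{proof}

In particular, the two metrics define the same topology.

\section{Encoding Constraints in Two Trees}

We first describe the constraint systems that we need, and then attach a pair of trees to each of them.

\subsection{Selector Systems}

\begin{definition}
A \emph{selector system} $\Sigma$ is a finite set $V$ of variables, containing two distinguished variables $\vz$ and $\vo$, together with a list of triples $(\alpha;\beta,\beta')$ of distinct variables. Its solution set is
\[
Z(\Sigma)=\bigl\{c\in[0,1]^V : c_{\vz}=0,\ c_{\vo}=1,\ c_\alpha\in\{c_\beta,c_{\beta'}\}\text{ for every triple}\bigr\}.
\]
\end{definition}

\begin{lemma}\label{lem:selector}
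\begin{enumerate}[(i)]
\item Deciding whether $Z(\Sigma)\neq\emptyset$ is NP-hard.
\item For every flag complex $K$ with $n\ge2$ vertices, there is a system with $O(n^2)$ triples and $Z(\Sigma)\simeq K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a 3-SAT formula with three distinct literals in each clause, and introduce one variable for each literal. For complementary literals, add the triple $(\vz;e,\bar e)$. For a clause $e_1\vee e_2\vee e_3$, add a new variable $z$ and the triples $(z;e_1,e_2)$ and $(\vo;z,e_3)$. A satisfying assignment gives a solution. Conversely, in a solution the literals of value $1$ include no complementary pair and meet every clause.

(ii) Besides $\vz$ and $\vo$, take variables $e_1,\dots,e_n$ and $z_1,\dots,z_n$, where $z_1$ is identified with $e_1$ and $z_n$ with $\vo$. Add the triple $(\vz;e_i,e_j)$ for each non-edge $\{i,j\}$ of $K$, and the triple $(z_i;z_{i-1},e_i)$ for $2\le i\le n$. Let $Z_i$ be the set of solutions in which $e_i,z_i,\dots,z_n$ all have value $1$. Following the chain down from $z_n$ shows that these compact polyhedra cover $Z(\Sigma)$.

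Let $I\subseteq[n]$ be nonempty, with least element $i$. If $I$ is not a face, it contains a non-edge, and $\bigcap_{j\in I}Z_j$ is empty. If $I$ is a face, the intersection contains the point with value $1$ on $z_i,\dots,z_n$ and on the $e_j$ for $j\in I$, and value $0$ elsewhere. The intersection is star-shaped about this point, because multiplying all the remaining coordinates by a common factor in $[0,1]$ preserves every condition. So the nerve of the cover is $K$, and all nonempty intersections are contractible. The nerve theorem \cite[Theorem 10.6]{Bj} gives $Z(\Sigma)\simeq K$.
\end{proof}

\subsection{The Two Trees}

Fix a system $\Sigma$ with $R$ triples. We use the following $N=7R+8$ leaves.
\begin{itemize}
\item For each triple $(\alpha;\beta,\beta')$ there are two \emph{switches} $y,y'$, two \emph{guards} $w,w'$, and three \emph{ports} $v,u,u'$. These ports belong to the variables $\alpha,\beta,\beta'$, respectively. We call $\{y,w,y',w'\}$ a \emph{block}.
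\item There are two \emph{terminals} $s,t$, and two more ports $u_s,u_t$, which belong to $\vz$ and $\vo$.
\item There are four \emph{anchors} $a^+,a^-,b^+,b^-$.
\end{itemize}
The leaves fall into three \emph{branches}: $\{a^+,a^-\}$, $\{b^+,b^-\}$, and the set $C$ of all other leaves. Put $B=C\setminus\{s,t\}$. The guards, the ports, $a^+$ and $b^+$ are \emph{rising}. The terminals, $a^-$ and $b^-$ are \emph{falling}. Set $\delta_i=6$ for rising leaves, $\delta_i=-6$ for falling leaves, and $\delta_i=4$ for switches.

We define $g^p(i,j)$ and $g^q(i,j)$ as the highest level of a set containing $i$ and $j$ in the corresponding list below. Entries involving the leaves of a triple are repeated for every triple.
\[
\begin{array}{lr|lr}
\text{sets for }g^p&\text{level}&\text{sets for }g^q&\text{level}\\ \hline
\{w,w'\}&12&\{y,w\},\ \{y',w'\}&22\\
\{s,u_s\},\ \{t,u_t\}&10&\text{all ports of one variable}&16\\
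\{w,w',v\},\ \{y,u\},\ \{y',u'\}&4&\{y,w,y',w'\}&12\\
\{s,u_s,t,u_t\}&2&B&4\\
&&C&2\\
\text{each branch}&0&\{a^+,a^-\},\ \{b^+,b^-\}&0\\
\text{all leaves}&-100&\text{all leaves}&-100
\end{array}
\]
Within each list, any two sets are nested or disjoint, so $g^p$ and $g^q$ are similarities. The two trees are
\[
p(i,j)=-g^p(i,j),\qquad q(i,j)=\delta_i+\delta_j-g^q(i,j).
\]
The second column of Table \ref{tab} lists the difference $\Delta=q-p$. Its maximum is $12$, attained at $\{a^+,b^+\}$, and its minimum is $-12$, attained at $\{a^-,b^-\}$. Hence $\dtr(p,q)=24$.

Informally, a midpoint must raise at least one switch of each triple. Raising $y$ connects the ports of $\alpha$ to those of $\beta$, and the terminals must stay disconnected. The anchors provide a common origin for all heights.

\begin{table}[ht]
\[
\begin{array}{l|c|cc}
\text{pair}&\Delta&L_k&U_k\\ \hline
\{y,w\}&-12&10+k_y&10+k_y\\
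\{w,w'\}&12&12&12\\
\{y,w'\}&-2&k_y&10+k_y\\
\{y,y'\}&-4&k_y+k_{y'}&8+k_y+k_{y'}\\ \hline
\{y,u\}&10&2+k_y&4+k_y\\
\{w,v\}&12&4&4\\
\text{two ports of one variable}&-4&4&12\\
\{s,u_s\}&8&4&8\\
\{u_s,u_t\}&10&2&4\\
\{s,t\}&-12&2&2\\
\text{any other pair in }C&\in[-4,8]&\le0&\ge4\\ \hline
\{a^+,a^-\},\ \{b^+,b^-\}&0&-6&6\\
i,j\text{ in different branches}&\delta_i+\delta_j&-100&-100
\end{array}
\]
\caption{The difference $\Delta=q-p$ and the bounds \eqref{eq:LU}. Each row also applies after exchanging $y,w,u$ with $y',w',u'$, or $s,u_s$ with $t,u_t$.}\label{tab}
\end{table}

\begin{lemma}\label{lem:coords}
Let $x$ represent a point of $\T_N$ with $\dtr(x,p)<50$. Then $x$ has a unique expression \eqref{eq:hg} with $g=-100$ between different branches. The function $g$ is a similarity, and $(h,g)$ is an affine function of $x$.
\end{lemma}

\begin{proof}
Adding a constant to $x$ only shifts $h$, so we may assume that $x$ is the metric of a tree. Take distinct $i,j$ in one branch and distinct $l,m$ outside it. Then
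\[
p(i,j)+p(l,m)\le100,\qquad p(i,l)+p(j,m)=200.
\]
It follows that $x(i,j)+x(l,m)<x(i,l)+x(j,m)$, so the path from $i$ to $j$ is disjoint from the path from $l$ to $m$. Thus the subtree spanned by a branch is disjoint from the subtree spanned by its complement.

Let $o$ be the median of $a^+,b^+,s$ in the tree. The three branches lie in three different components of the complement of $o$. Taking $h_i$ to be the distance from $o$ to $i$, minus $50$, gives the required expression. Finally, if $i,l,m$ lie in three different branches, then $2h_i=x(i,l)+x(i,m)-x(l,m)-100$. This proves uniqueness and the last assertion.
\end{proof}

From now on, $(h,g)$ denotes these coordinates.

\section{Midpoints in the Tropical Metric}

Let $M\subseteq\T_N$ be the set of $\dtr$-midpoints of $p$ and $q$. We describe $M$ explicitly and then determine its homotopy type.

Let $k$ be a vector with one entry $k_y\in[0,2]$ for each switch. Let $\Gamma(k)$ be the graph on $V$ in which each triple $(\alpha;\beta,\beta')$ contributes the edge $\alpha\beta$ if $k_y>0$, and the edge $\alpha\beta'$ if $k_{y'}>0$. Define
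\[
S=\bigl\{k:\max\{k_y,k_{y'}\}=2\text{ for every triple, and }\vz,\vo\text{ are not connected in }\Gamma(k)\bigr\}.
\]
Let $h(k)$ be the height vector equal to $3$ on rising leaves, $-3$ on falling leaves, and $1+k_y$ on a switch $y$. For $i,j$ in the same branch and $h=h(k)$, put
\begin{equation}\label{eq:LU}
\begin{aligned}
L_k(i,j)&=h_i+h_j+\max\{g^p(i,j),\,g^q(i,j)-\delta_i-\delta_j\}-6,\\
U_k(i,j)&=h_i+h_j+\min\{g^p(i,j),\,g^q(i,j)-\delta_i-\delta_j\}+6.
\end{aligned}
\end{equation}
Between different branches, put $L_k=U_k=-100$. The values are listed in Table \ref{tab}.

\begin{proposition}\label{prop:mid}
The points of $M$ are exactly the trees with coordinates $(h(k),g)$, where $k\in S$ and $g$ is a similarity with $L_k\le g\le U_k$. For every $k\in S$, the choice $g=L_k^*$ is allowed. Inside each block, every allowed $g$ agrees with $L_k^*$.
\end{proposition}

\begin{proof}
Let $x\in M$, and choose the representative with $|x-p|\le6$. Then $x-q\le-6$ on pairs with $\Delta=12$, and $x-q\ge6$ on pairs with $\Delta=-12$. Since $\dtr(x,q)=12$, we obtain $|x-q|\le6$. Conversely, any tree with $|x-p|\le6$ and $|x-q|\le6$ lies in $M$.

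For leaves in different branches, these inequalities read
\[
|h_i+h_j|\le6,\qquad |h_i+h_j-\delta_i-\delta_j|\le6 .
\]
They force $h_i+h_j=6$ for two rising leaves in different branches. Every branch contains a rising leaf, so all rising leaves have height $3$. Likewise, all falling leaves have height $-3$. Pairing a switch with $a^+$ shows that its height lies in $[1,3]$. Thus $h=h(k)$ for some $k$. Any such $h$ satisfies all the inequalities between branches, since $|h|\le3$ and $|h-\delta|\le3$.

The inequalities within branches say that $L_k\le g\le U_k$. It remains to show that $L_k^*\le U_k$ if and only if $k\in S$. Only pairs in $C$ need to be checked.

For a pair in $C$ that is not contained in a block, Table \ref{tab} gives $L_k\le4$, and hence also $L_k^*\le4$. For all such pairs except $\{s,t\}$, it gives $U_k\ge4$. So these pairs impose no condition.

Inside a block, we have $L_k^*(y,w)=L_k^*(y,w')=10+k_y$, the symmetric identities for $y'$, and
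\[
L_k^*(w,w')=12,\qquad L_k^*(y,y')=10+\min\{k_y,k_{y'}\}.
\]
All of these except the last are equal to $U_k$. The last is at most $U_k(y,y')=8+k_y+k_{y'}$ exactly when $\max\{k_y,k_{y'}\}=2$, and then equality holds.

Finally, $L_k^*(s,t)\le2$ says that $s$ and $t$ are not connected by pairs with $L_k>2$. These pairs connect each block to its port $v$, connect the ports of each variable, and connect $s$ to $u_s$ and $t$ to $u_t$. They also connect $y$ to $u$ when $k_y>0$, and $y'$ to $u'$ when $k_{y'}>0$. So the condition is that $\vz$ and $\vo$ are not connected in $\Gamma(k)$.
\end{proof}

Write $\sigma(k)\in M$ for the tree with coordinates $(h(k),L_k^*)$. Let $M^\flat\subseteq M$ be the set of midpoints with $g\le4$ on all pairs in $C$ that are not contained in a block. The proof above shows that $\sigma(S)\subseteq M^\flat$.

\begin{proposition}\label{prop:homotopy}
The spaces $M$, $M^\flat$, $S$ and $Z(\Sigma)$ are homotopy equivalent. In particular, either all or none of them are empty.
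\end{proposition}

\begin{proof}
The map $\sigma$ is a homeomorphism onto its image. Replace $g$ by $\min\{g,L_k^*+\lambda\}$, and let $\lambda$ decrease from a large constant to $0$. Since $L_k^*\le g$, this is a deformation retraction of both $M$ and $M^\flat$ onto $\sigma(S)$.

To compare $S$ with $Z(\Sigma)$, let $Y$ be the set of pairs $(k,c)$ with the following properties: $\max\{k_y,k_{y'}\}=2$ for every triple, $c\in[0,1]^V$ satisfies $c_{\vz}=0$ and $c_{\vo}=1$, and $c$ is constant on the components of $\Gamma(k)$. For each switch, the last condition says that $k_y=0$ or that two coordinates of $c$ agree. So $Y$ is a compact polyhedron.

The projection of $Y$ to $k$ has image $S$ and convex fibers. The projection to $c$ has image $Z(\Sigma)$, and each of its fibers is a product with one factor for each triple. If just one of $c_\beta,c_{\beta'}$ equals $c_\alpha$, this factor is a point. If both do, it is the arc $\{\max\{k_y,k_{y'}\}=2\}\subset[0,2]^2$. Thus all fibers of both projections are contractible.

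A continuous surjection between compact polyhedra whose fibers are contractible polyhedra is a homotopy equivalence, by Smale's Vietoris theorem \cite{Sm} and Whitehead's theorem. Hence $S\simeq Y\simeq Z(\Sigma)$.
\end{proof}

\section{Geodesics}

A $\dtr$-midpoint need not lie on a path of length $24$ in $\T_N$. We show that every point of $M^\flat$ does, and that this is enough to determine the homotopy type of $\FMlen(p,q)$.

Call a family of vectors $(x_\tau)_{0\le\tau\le6}$ \emph{admissible} if each $x_\tau$ represents a point of $\T_N$, $x_0=p$, $x_6=q$, and every coordinate is $2$-Lipschitz in $\tau$. Such a path has $\dtr$-speed at most $4$, so it is a geodesic of length $24$. For piecewise linear paths, the Lipschitz condition is
\begin{equation}\label{eq:slope}
|\dot h_i+\dot h_j-\dot g(i,j)|\le2 .
\end{equation}
Suppose all heights have slope $\pm1$. Then \eqref{eq:slope} always allows $\dot g=0$. It allows $\dot g\in[0,4]$ if both heights increase, and $\dot g\in[-2,2]$ if exactly one does.

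\subsection{Constructing Geodesics}

\begin{proposition}\label{prop:geo}
For every $x\in M^\flat$ there is an admissible path with $x_3=x$.
\end{proposition}

\begin{proof}
Let $x$ have coordinates $(h(k),g)$. We first record some values of $g$. Any two rising leaves of $C$ have $L_k\ge0$, and each switch has similarity at least $10$ with its guard. So $g\ge0$ on $B$. Moreover, $g(s,u_s)=4$, and this is the largest value of $g$ at either $s$ or $u_s$. Hence $g(s,j)=g(u_s,j)$ for all other $j\in C$. The same holds for $t$ and $u_t$.

At time $\tau$, rising leaves have height $\tau$ and falling leaves have height $-\tau$. A switch $y$ has height $\tau-2\mu_y(\tau)$, where $\mu_y(\tau)$ is the length of
\[
[0,\tau]\cap\bigl([0,1-k_y/2]\cup[5,5+k_y/2]\bigr).
\]
The height vectors at times $0,3,6$ are then $0$, $h(k)$ and $\delta$.

Between branches we put $g_\tau=-100$. On each of the two anchor branches, $g_\tau$ moves linearly from $0$ to its value in $x$ during $[0,3]$, and back to $0$ during $[3,6]$. That value lies in $[-6,6]$, so \eqref{eq:slope} holds for all these pairs.

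On $C$, let $g_\tau$ be the closure of the multigraph with the following edges. Types (1) and (2) are also included for $y',w',u'$.
\[
\begin{array}{cll}
&\text{edge}&\text{weight}\\ \hline
(1)&\{y,w\}&4\tau-2\mu_y(\tau)\\
(2)&\{y,u\}&4-2\mu_y(\tau)\\
(3)&\{w,w'\},\ \{w,v\},\ \{u_s,u_t\}&12,\ 4,\ 2,\text{ respectively}\\
(4)&\{s,u_s\},\ \{t,u_t\}&\max\{2,10-2\tau\}\\
(5)&\text{every pair }\{i,j\}\subseteq B&\min\{g(i,j),\,4,\,\max\{0,2\tau-2\}\}\\
(6)&\text{every pair in }B&\min\{4,2\tau-6\}\\
(7)&\text{two ports of one variable}&4\tau-8
\end{array}
\]
For $\tau<3$, the edges of types (6) and (7) are lighter than the parallel edges of type (5), and we discard them.

At time $0$ the closure is $g^p$. At time $3$ every weight is at most $g$, so $g_3\le g$. Equality holds inside blocks by (1), (3) and Proposition \ref{prop:mid}. It holds on the other pairs in $B$ by (5), and on pairs containing a terminal by (4) and the first paragraph. Thus $x_3=x$. We check \eqref{eq:slope} in three time intervals.

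\emph{The interval $0<\tau<1$.} The edges of positive weight form a forest. One component is the path $s,u_s,u_t,t$. For each triple there is a further component, consisting of the path $u,y,w,w',y',u'$ and the edge $\{w,v\}$. Between components, $g_\tau=0$. In the first component, $\{s,u_s\}$ and $\{t,u_t\}$ have slope $-2$, and the other pairs have constant value $2$. These slopes are allowed.

Consider the component of a triple. If both switches are moving up, then all heights increase and all weights have slope $0$ or $4$, which is allowed. Otherwise exactly one switch, say $y$, is moving down, because $\max\{k_y,k_{y'}\}=2$. Then $\{y,w\}$ has weight $2\tau$ and is the lightest edge of the component. The pairs that it separates have slope $2$, and $\{y,u\}$ has slope $-2$. The remaining pairs lie in $\{w,w',v,y',u'\}$ and have slope $0$ or $4$. All these slopes are allowed.

\emph{The interval $1<\tau<5$.} All heights in $B$ increase, and all edges inside $B$ have slope $0$, $2$ or $4$. Each terminal lies on only one edge. So \eqref{eq:slope} holds on $B$, and it also holds for $\{s,u_s\}$ and $\{t,u_t\}$.

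For $j\in B\setminus\{u_s\}$, we must show that $g_\tau(s,j)$ does not have slope $4$. The only edges of slope $4$ are those of type (1), whose weight is at least $4\tau-2$, and those of type (7). If $\tau<3$, the edges leaving $u_s$ give
\[
g_\tau(s,j)\le\max\{2,2\tau-2\}<4\tau-2,
\]
and type (7) has been discarded. If $\tau>3$, then $g_\tau(s,j)<4$, while both types have weight greater than $4$. In either case no edge of slope $4$ has weight $g_\tau(s,j)$. The same argument applies to $t$.

The value $g_\tau(s,t)$ is constant and equal to $2$. It is at least $2$ by (3) and (4). For $\tau\ge4$ it is at most $2$ by (4). For $\tau<4$, every edge of weight greater than $2$ joins two leaves with $g>2$. A path of such edges from $s$ to $t$ would contradict $g(s,t)=2$.

\emph{The interval $5<\tau\le6$.} Here the closure can be read off directly. It equals $4\tau-2\mu_y(\tau)$ on $\{y,w\}$, and similarly on $\{y',w'\}$. It equals $12$ on the other pairs in a block, $4\tau-8$ on two ports of one variable, $4$ on the other pairs in $B$, and $2$ on pairs containing a terminal. On $\{y,w\}$ we get $x_\tau(y,w)=-2\tau$, and the other slopes are allowed as before. At time $6$ the closure is $g^q$, so $x_6=q$.
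\end{proof}

\subsection{Means in the Geodesic Metric}

\begin{theorem}\label{thm:structure}
If $Z(\Sigma)\ne\emptyset$, then $\dlen(p,q)=\dtr(p,q)=24$ and
\[
\FMlen(p,q)\simeq\FMtr(p,q)\simeq Z(\Sigma).
\]
\end{theorem}

\begin{proof}
By Propositions \ref{prop:homotopy} and \ref{prop:geo}, we have $\dlen(p,q)=24$ and
\[
\emptyset\neq M^\flat\subseteq\FMlen(p,q)\subseteq M=\FMtr(p,q).
\]
It suffices to deformation retract $\FMlen(p,q)$ onto $M^\flat$.

A point $x\in\FMlen(p,q)$ lies at time $3$ on a path $(x_\tau)_{0\le\tau\le6}$ from $p$ to $q$ that is $4$-Lipschitz for $\dtr$. The function $x_\tau(a^+,b^+)-x_\tau(a^-,b^-)$ is $4$-Lipschitz and increases by $24$, so it has constant slope $4$. Choose representatives such that $x_\tau(a^+,b^+)=p(a^+,b^+)+2\tau$. Then these two coordinates have slopes $2$ and $-2$. Over any time interval, the increment of every other coordinate lies between their increments. Hence the path is admissible.

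Lemma \ref{lem:coords} gives coordinates $(h(\tau),g_\tau)$ along the path. Every coordinate with $\Delta=\pm12$ is linear in $\tau$, so rising leaves have height $\tau$ and falling leaves have height $-\tau$. Pairing a switch with $a^+$ and with $a^-$ shows that its height is $1$-Lipschitz.

Define a function $F_\tau$ on pairs of leaves by
\[
F_\tau=\begin{cases}
-100&\text{between branches},\\
100&\text{inside a block or an anchor branch},\\
\max\{4,10-2\tau\}&\text{on }\{s,u_s\}\text{ and }\{t,u_t\},\\
\max\{4,4\tau-8\}&\text{on two ports of one variable},\\
4&\text{on all other pairs in }C.
\end{cases}
\]
The third value exceeds $4$ only for $\tau<3$, and the fourth only for $\tau>3$. So each $F_\tau$ is a similarity. We have $F_0\ge g^p$ and $F_6\ge g^q$. Moreover, by the description of the heights, $h_i(\tau)+h_j(\tau)-F_\tau(i,j)$ is $2$-Lipschitz for every pair.

For $\lambda\ge0$, replace $g_\tau$ by $\min\{g_\tau,F_\tau+\lambda\}$. Each coordinate of the new path is a maximum of two $2$-Lipschitz functions, and the endpoints are unchanged. So the new path is admissible, and its point at time $3$ lies in $\FMlen(p,q)$. That point has coordinates $(h,\min\{g,F_3+\lambda\})$. It depends continuously on $(x,\lambda)$ and does not depend on the chosen path. Letting $\lambda$ decrease from $100$ to $0$ gives the required deformation retraction.
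\end{proof}

\section{Approximate Midpoints}

The remaining assertions need a robust form of Proposition \ref{prop:mid}. Let $M_\eta$ be the set of trees at tropical distance at most $12+\eta$ from both $p$ and $q$. For $x\in M_\eta$ with $\eta<1/3$ and a switch $y$, put
\[
\xi_y(x)=h_y-\max\{h_s,h_t\}-4 .
\]
This does not depend on the representative of $x$, and it equals $k_y$ on $M$.

\begin{lemma}\label{lem:robust}
Let $0\le\eta<1/3$. Let $\varphi\colon\R\to[0,2]$ be the continuous function that is $0$ up to $5\eta/2$, is $2$ from $2-7\eta/2$ on, and is linear in between. Then $r(x)=(\varphi(\xi_y(x)))_y$ defines a continuous map $r\colon M_\eta\to S$.
\end{lemma}

\begin{proof}
The function $\varphi$ is well defined because $6\eta<2$. Choose the representative for which $E=x-p$ has entries in $[0,12+\eta]$. Since $x-q=E-\Delta$, any two pairs $P,Q$ satisfy
\begin{equation}\label{eq:osc}
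E(P)-E(Q)\ge\Delta(P)-\Delta(Q)-12-\eta .
\end{equation}
Taking $P$ with $\Delta(P)=12$ gives $E(Q)\le\Delta(Q)+12+2\eta$ for every $Q$.

Between branches we have $E(i,j)=h_i+h_j$. For a rising leaf $i\in C$, inequality \eqref{eq:osc} gives
\begin{align*}
2(h_i-h_s)&=\bigl(E(i,a^+)-E(s,a^-)\bigr)+\bigl(E(i,b^+)-E(s,b^-)\bigr)-\bigl(E(a^+,b^+)-E(a^-,b^-)\bigr)\\
&\ge2(12-\eta)-(12+\eta)=12-3\eta,
\end{align*}
and the same holds for $t$. Put $H=\max\{h_s,h_t\}$, $\hat h=h-H$ and $\hat g=g-2H$. Then $\hat h_s,\hat h_t\le0$ and $\hat h_y=4+\xi_y$, and the rising leaves of $C$ have $\hat h_i\ge6-3\eta/2$. Also,
\[
\hat g(i,j)=g^p(i,j)+\hat h_i+\hat h_j-E(i,j).
\]
The bounds on $E$ and the values of $\Delta$ in Table \ref{tab} now give
\begin{align*}
\hat g(s,t)&\le2+\hat h_s+\hat h_t,&\hat g(y,y')&\le8+\xi_y+\xi_{y'},\\
\hat g(s,u_s)&\ge4+\hat h_s-5\eta/2,&\hat g(w,w')&\ge12-4\eta,\\
\hat g(w,v)&\ge4-4\eta,&\hat g(y,w)&\ge10+\xi_y-7\eta/2,\\
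\hat g(y,u)&\ge2+\xi_y-5\eta/2,
\end{align*}
together with their symmetric versions. For two ports of one variable, they give $\hat g\ge4-5\eta$.

Apply the similarity inequality along $y,w,w',y'$. It yields
\[
8+\xi_y+\xi_{y'}\ge\min\bigl\{10+\min\{\xi_y,\xi_{y'}\}-7\eta/2,\ 12-4\eta\bigr\}.
\]
Whichever term attains the minimum, $\max\{\xi_y,\xi_{y'}\}\ge2-7\eta/2$. So every triple has a switch at which $r(x)$ equals $2$.

Next, $\hat g$ exceeds $\hat g(s,t)$ on $\{s,u_s\}$, on $\{t,u_t\}$, on $\{w,v\}$ and $\{w',v\}$, and on two ports of one variable. If $\xi_y>5\eta/2$, it also does so on $\{y,u\}$ and $\{y,w\}$, and likewise for $y'$. A path from $\vz$ to $\vo$ in $\Gamma(r(x))$ would therefore give a chain of such pairs from $s$ to $t$. This is impossible for a similarity. Hence $r(x)\in S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}(ii)]
The trees $p,q$ are computed from $\Sigma$ in polynomial time and have bounded integer coordinates. If $Z(\Sigma)\neq\emptyset$, then $\dlen(p,q)=24$ by Theorem \ref{thm:structure}. If $Z(\Sigma)=\emptyset$, then $S=\emptyset$, so $M_\eta=\emptyset$ for all $\eta<1/3$. The point halfway along a geodesic is within tropical distance $\dlen(p,q)/2$ of both ends. Therefore
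\[
\dlen(p,q)\ge2\bigl(12+\tfrac13\bigr)=\tfrac{37}{36}\cdot24 .
\]
Lemma \ref{lem:selector}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Replace $K$ by its barycentric subdivision if it is not flag, and by an edge if it is a point. Part (i) and the bound on $N$ then follow from Lemma \ref{lem:selector}(ii) and Theorem \ref{thm:structure}.

For (ii), let $\theta=1/100$. Obtain $q^\theta$ from $q$ by changing $\delta$ on the anchors from $\pm6$ to $\pm(6+\theta)$. Let $p',q'$ be any trees with representatives within $\zeta$ of $p,q^\theta$ in every coordinate, where $\zeta>0$ is small compared to $\theta$. These pairs form a neighborhood of $(p,q^\theta)$. By Lemma \ref{lem:coords}, their coordinates $(h,g)$ are within $O(\zeta)$ of those of $p$ and $q^\theta$. The maximum and minimum of $\Delta'=q'-p'$ are $\pm(12+2\theta)+O(\zeta)$.

For $k\in S$, define a tree $\sigma'(k)$ as follows. On $C$ it has the heights and the similarity of $\sigma(k)$. On the anchor branches it has the averages of the heights and similarities of $p'$ and $q'$. Between branches its similarity is $-100$.

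On pairs of anchors, $\sigma'(k)$ equals $(p'+q')/2$. On every other pair, it differs from each of $p'$ and $q'$ by at most $6+\theta/2+O(\zeta)$. For small $\zeta$, all entries of $\sigma'(k)-p'$ and $q'-\sigma'(k)$ therefore lie between $\frac12\min\Delta'$ and $\frac12\max\Delta'$. So $\sigma'(k)$ is a midpoint of $p'$ and $q'$, and $\FMtr(p',q')$ is the set of all their midpoints.

Since $\dtr(q,q^\theta)=4\theta$, these midpoints are within $12+6\theta+O(\zeta)$ of $p$ and $q$. For small $\zeta$ they lie in $M_{1/10}$, and Lemma \ref{lem:robust} gives maps
\[
S\xrightarrow{\ \sigma'\ }\FMtr(p',q')\xrightarrow{\ r\ }S .
\]
The composition applies $\varphi$ to each entry of $k$. As $\varphi$ fixes $0$ and $2$, the straight-line homotopy from the identity to this map stays in $S$. Since $S\simeq K$, part (ii) follows.
\end{proof}

\begin{corollary}
The following hold for both $\dtr$ and $\dlen$.
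\begin{enumerate}[(i)]
\item For every $R$, there are two trees with $7R+8$ leaves whose set of means has $2^R$ connected components.
\item No algorithm decides, given two trees with integer coordinates and any number of leaves, whether their set of means is simply connected.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm:structure} to the triples $(\alpha_i;\vz,\vo)$, $1\le i\le R$, which have $2^R$ solutions. For (ii), apply Theorem \ref{thm:A} to a triangulated presentation complex of a finitely presented group. Triviality of such a group is undecidable \cite{Ra}.
\end{proof}

\section{Discussion}

The Fr\'echet mean polytrope of two trees is convex, yet its intersection with tree space can have any finite homotopy type. Passing to the geodesic metric guarantees that midpoints exist and changes distances by at most a factor of two. It does not simplify the topology of the means, and it makes the distance itself hard to approximate. Thus the good behavior known for equidistant trees does not extend to general trees.

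The authors of \cite{FLAMY} suggest studying means up to a small error. This does not remove the phenomenon either. For our pair, a tree at tropical distance $12+\eta$ from one endpoint has sum of squares at least $288+2\eta^2$. By Lemma \ref{lem:robust}, for every $0\le\varepsilon<1/1296$ the complex $K$ is therefore a homotopy retract of the set of trees whose sum of squared tropical distances is within a factor $1+\varepsilon$ of the minimum.

Two constants remain undetermined. The supremum of $\dlen/\dtr$ over all tree spaces lies between $3/2$ and $2$, by Example \ref{ex:four} and Theorem \ref{thm:B}(i). Assuming $\mathrm{P}\ne\mathrm{NP}$, the threshold for approximating $\dlen$ in polynomial time lies between $37/36$ and $2$. It would be interesting to know whether the two constants coincide.

Finally, Theorem \ref{thm:A}(ii) gives positive probability but no useful lower bound on it. The typical topology of the set of means under standard random tree models remains open, as does its behavior for large samples.

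\end{document}
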